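\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\renewcommand\epsilon\varepsilon
\renewcommand\phi\varphi
\renewcommand\geq\geqslant
\renewcommand\leq\leqslant
\newcommand{\E}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\tbar}{\overline{\mathcal{T}}}
\DeclareMathOperator{\Hess}{Hess}

\numberwithin{equation}{section}
\newtheorem{The}[equation]{Theorem}
\newtheorem{Lem}[equation]{Lemma}
\theoremstyle{definition}
\newtheorem{Def}[equation]{Definition}
\newtheorem{Rem}[equation]{Remark}

\title{From the triangle inequality to optimal weak transfer plan}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A theorem of Shu states that the weak and the classical transport costs between two measures on the line coincide exactly when the difference of their quantile functions is non-decreasing. We give a short proof from the definitions. Sufficiency follows from the triangle inequality, and necessity from a random exchange of two intervals. No duality, Strassen theorem, existence of optimizers or approximation is needed. As an independent complement, we prove the $n$ dimensional extension of the theorem after correcting two of its hypotheses.
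\end{abstract}
key words: Weak transport costs; Monge-Kantorovich problem; quantile functions; monotone rearrangement

\section{Introduction}
\subsection{Classical and weak transport costs}
Let $\cP_1(\RR^n)$ be the set of probability measures on $\RR^n$ which integrate the Euclidean norm $\|.\|$. A \emph{cost function} is an even convex function $\theta:\RR\to\RR^+$ with $\theta(0)=0$, and we write $\Theta(z)=\theta(\|z\|)$. For $\mu,\nu\in\cP_1(\RR^n)$, the Monge-Kantorovich cost and the weak transport cost of Gozlan, Roberto, Samson and Tetali \cite{GRST} are
\[
\cT_\theta(\mu,\nu)=\inf \E\,\Theta(X-Y),\qquad
\tbar_\theta(\nu|\mu)=\inf \E\,\Theta\big(X-\E(Y|X)\big).
\]
Both infima are taken over couplings, that is, pairs $(X,Y)$ with $X\sim\mu$ and $Y\sim\nu$. If $X$ is measurable with respect to a $\sigma$-field $\mathcal G$, Jensen's inequality gives
\begin{equation}\label{jensen}
\tbar_\theta(\nu|\mu)\leq \E\,\Theta\big(X-\E(Y|\mathcal G)\big).
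\end{equation}
In particular $\tbar_\theta(\nu|\mu)\leq\cT_\theta(\mu,\nu)$.

\subsection{Presentation of the results}
When are the two costs equal? For $\mu\in\cP_1(\RR)$ put $F_\mu(x)=\mu(-\infty,x]$ and $F_\mu^{-1}(t)=\inf\{x: F_\mu(x)>t\}$, $0<t<1$. The main result of \cite{Shu} answers the question on the line.

\begin{The}[Shu]\label{main}
Let $\mu,\nu\in\cP_1(\RR)$, and let $\theta$ be a strictly convex cost function with $\tbar_\theta(\nu|\mu)<\infty$. Then
\[
\tbar_\theta(\nu|\mu)=\cT_\theta(\mu,\nu)
\quad\Longleftrightarrow\quad
F_\mu^{-1}-F_\nu^{-1}\text{ is non-decreasing.}
\]
\end{The}

In \cite[Theorem 2.6]{Shu} the measures are moreover absolutely continuous. The proof there combines the duality theorem of \cite{GRST}, the existence of a dual maximizer \cite{BBP1}, and a study of the Hopf-Lax formula based on Rockafellar's theorem. A version for uniform measures on finitely many points is obtained in \cite[Section 2.4]{Shu} by majorization, starting from the description of $\tbar_\theta$ through the convex order \cite{GRSST}.

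Other proofs go through the structure of weak optimizers. For arbitrary marginals, the theorem follows from the work of Backhoff-Veraguas, Beiglb\"ock and Pammer \cite{BBP2}, which uses a monotonicity principle, dual optimizers and a stability theorem. For power costs it follows from the formula of Alfonsi, Corbetta and Jourdain \cite{ACJ} for the Wasserstein projection in the convex order. Gozlan and Juillet \cite{GJ} treat the quadratic cost in every dimension by duality.

The whole of our proof is in section 2. For sufficiency, we observe that it is enough to consider the functions $|\cdot-k|$, and that for them the claim is a triangle inequality around a well chosen point $c$. This inequality is the easy half of the convex Kantorovich-Rubinstein formula (see \cite[(1.8)]{BPRS}) for the test function $|\cdot-c|$. Related potential functions are used for the cost $|\cdot|$ in \cite{BN}. For necessity, we average two displacements. That idea is taken from \cite[Section 2.4]{Shu} and \cite[Lemma 2.6]{ACJ}, and our weight $p$ is the one in \cite{ACJ}. Here the average is produced by an explicit coupling, so that the convex order and Strassen's theorem are not needed.

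Sections 3 and 4 are independent of section 2 and concern the extension to $\RR^n$ in \cite[Theorem 3.4]{Shu}. In section 3 we prove it with two strengthened hypotheses. In section 4 we show that it fails with either of the original ones.

\section{Weak transport on the line}
Throughout this section $U$ is uniform on $(0,1)$ and
\[
a=F_\mu^{-1},\qquad b=F_\nu^{-1},\qquad d=a-b.
\]
The functions $a$ and $b$ are non-decreasing, right-continuous and integrable, with $a(U)\sim\mu$ and $b(U)\sim\nu$.

\subsection{Two classical facts}
We recall a standard comparison principle (see \cite[Section 3.A]{SS}) and the optimality of the monotone coupling (see \cite[Section 2.2]{V03}), with their proofs.

\begin{Lem}\label{abs}
Let $V,W$ be integrable random variables with $\E|V-k|\leq\E|W-k|$ for all $k\in\RR$. Then $\E\,\theta(V)\leq\E\,\theta(W)$ for every cost function $\theta$.
\end{Lem}
\begin{proof}
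Let $m$ be the measure on $[0,\infty)$ with $m[0,r]=\theta'_+(r)$. Then
\[
\theta(z)=\int(|z|-k)_+\,m(dk)=\frac12\int\big(|z-k|+|z+k|-2k\big)\,m(dk),
\]
and Tonelli's theorem applies.
\end{proof}

For every coupling $(X,Y)$ and every $k$,
\[
\E|X-Y-k|=\int_\RR\E\big|\mathbf 1_{X\leq s}-\mathbf 1_{Y\leq s-k}\big|\,ds
\geq\int_\RR|F_\mu(s)-F_\nu(s-k)|\,ds.
\]
Equality holds for $(a(U),b(U))$, since the two events are then nested. By lemma \ref{abs},
\begin{equation}\label{classical}
\cT_\theta(\mu,\nu)=\int_0^1\theta(d).
\end{equation}

\subsection{Proof of Theorem \ref{main}}
\begin{proof}[Sufficiency]
Assume that $d$ is non-decreasing. Let $(X,Y)$ be any coupling and $Z=\E(Y|X)$. By lemma \ref{abs} and \eqref{classical}, it is enough to show that for every $k\in\RR$,
\[
\E|X-Z-k|\geq\int_0^1|d-k|.
\]
If $d-k$ does not change sign, the right-hand side equals $|\E(X-Z-k)|$ and we are done. Otherwise there is $t\in(0,1)$ with $d\leq k$ on $(0,t)$ and $d\geq k$ on $(t,1)$. Put $c=b(t)$. Then $(b-c)(d-k)\geq0$, so that
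\[
|a-c-k|=|b-c|+|d-k|.
\]
The triangle inequality and Jensen's inequality $\E|Z-c|\leq\E|Y-c|$ now give
\begin{align*}
\E|X-Z-k|&\geq\E|X-c-k|-\E|Y-c|\\
&=\int_0^1\big(|a-c-k|-|b-c|\big)=\int_0^1|d-k|.\qedhere
\end{align*}
\end{proof}

\begin{proof}[Necessity]
Assume that the two costs are equal, hence finite, and that $d(u)>d(v)$ for some $u<v$. Since $a$ is non-decreasing, $b(v)-b(u)\geq d(u)-d(v)$. Put
\[
p=\frac{d(u)-d(v)}{2\,(b(v)-b(u))}\in\Big(0,\frac12\Big],\qquad
w(s,t)=d(s)-p\,\big(b(t)-b(s)\big).
\]
Then $w(u,v)=w(v,u)=\frac12(d(u)+d(v))$. By strict convexity, the inequality
\begin{equation}\label{gain}
\theta(w(s,t))+\theta(w(t,s))<\theta(d(s))+\theta(d(t))
\end{equation}
holds at $(s,t)=(u,v)$. By right-continuity it holds at $(u+r,v+r)$ for all $0\leq r<h$, for some $0<h<\min(v-u,1-v)$.

Let $\sigma$ exchange $[u,u+h)$ and $[v,v+h)$ by translation and fix the rest of $(0,1)$. Using a coin independent of $U$, set $U'=\sigma(U)$ with probability $p$ and $U'=U$ otherwise. Then $U'$ is uniform, so $(X,Y)=(a(U),b(U'))$ is a coupling, and $X-\E(Y|U)=w(U,\sigma(U))$. Since $w(s,s)=d(s)$, we deduce from \eqref{jensen}, \eqref{gain} and \eqref{classical} that
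\[
\tbar_\theta(\nu|\mu)\leq\int_0^1\theta\big(w(s,\sigma(s))\big)\,ds<\int_0^1\theta(d)=\cT_\theta(\mu,\nu),
\]
a contradiction.
\end{proof}

\begin{Rem}
Sufficiency holds for every cost function. Neither strict convexity nor finiteness was used in that part.
\end{Rem}

\section{Weak transport in $n$ dimensions}
Let $n\geq2$ and $\mu,\nu\in\cP_1(\RR^n)$. We assume that $\nu$ is absolutely continuous with convex support, and we call $\Omega$ the interior of this support. Let $g:\Omega\to\RR$ be convex with $\nabla g\#\nu=\mu$, and put $f=g-\frac12\|.\|^2$. We study the equality
\begin{equation}\tag{$E_\theta$}\label{E}
\tbar_\theta(\nu|\mu)=\cT_\theta(\mu,\nu)=\int\Theta(\nabla f)\,d\nu.
\end{equation}
It says that $\nabla g$ is optimal for both problems. Each term is always at most the next one.

\begin{Def}[\cite{Shu}]
The function $f$ has \emph{Property $\mathcal F$} if it is convex on $\Omega$ and $\Hess f\,\nabla f$ is a multiple of $\nabla f$ almost everywhere.
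\end{Def}

\begin{The}\label{dimn}
The following assertions hold.
\begin{itemize}
\item[(i)] Let $\theta$ be a strictly convex, twice differentiable cost function with $r\theta''(r)\neq\theta'(r)$ for all $r>0$. If \eqref{E} holds with finite values, then $f$ has Property $\mathcal F$.
\item[(ii)] Assume that $g$ is twice differentiable outside a finite set, or more generally that $\nabla g\in W^{1,1}_{\rm loc}(\Omega)$. If $f$ has Property $\mathcal F$, then \eqref{E} holds for every cost function $\theta$.
\end{itemize}
\end{The}

Thus, under the regularity assumption of (ii), equality for one cost as in (i) forces equality for all costs.

\begin{Rem}\label{compare}
Two hypotheses are stronger than in \cite[Theorem 3.4]{Shu}. First, $\theta$ is not required there to be strictly convex in (i). Second, the regularity assumption (SA) made there only asks that the interior of the set where $\Hess g$ exists be simply connected and of full measure. However, the proof of \cite[Proposition 3.11]{Shu} treats the exceptional set as finite, and this is the form we adopt. On the other hand, we need no regularity in (i) and no strict convexity of $f$ in (ii).
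\end{Rem}

\subsection{Preliminaries}
We use the following facts about a convex function $h:\Omega\to\RR$. It is differentiable almost everywhere, its gradient is continuous on the set where it exists, and $\partial h$ is locally bounded with closed graph \cite[Sections 24--25]{R70}. By Alexandrov's theorem \cite[Theorem 14.25]{V09}, for almost every $y$,
\[
\partial h(y+z)=\nabla h(y)+\Hess h(y)\,z+o(\|z\|).
\]
Here $\Hess h$ is the density of the absolutely continuous part of the distributional Hessian of $h$, which is a locally finite measure with symmetric non-negative values.

If $g$ is twice differentiable outside a finite set, then on almost every line parallel to an axis, $\nabla g$ is everywhere differentiable with locally integrable derivative. It is therefore locally absolutely continuous on these lines \cite[Theorem 7.21]{Ru}, and $\nabla g\in W^{1,1}_{\rm loc}(\Omega)$. This justifies the words ``more generally'' in (ii).

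Property $\mathcal F$ is a commutation relation. Let $e$ be a unit vector and $P$ the orthogonal projection on $\RR e$. A symmetric matrix has $e$ as an eigenvector if and only if it commutes with $P$. Moreover, for twice differentiable $\theta$ and $r>0$,
\begin{equation}\label{hess}
\Hess\Theta(re)=\theta''(r)\,P+\frac{\theta'(r)}{r}\,(I-P).
\end{equation}

The next lemma adapts the cyclic perturbation of Gangbo and McCann \cite{GM}. General first order conditions of this kind for weak costs can be found in \cite{ELN}.

\begin{Lem}\label{cycle}
Let $\theta$ be a differentiable cost function for which \eqref{E} holds with finite values. Then there is a convex $\phi:\Omega\to\RR$ such that $\nabla\Theta(\nabla f(y))\in\partial\phi(y)$ whenever $g$ is differentiable at $y$.
\end{Lem}
\begin{proof}
Take points of differentiability $y_1,\dots,y_m$, with the convention that the index $m+1$ means $1$. Let $\nu_i$ be $\nu$ conditioned on the ball $B(y_i,\delta)$, and let $z_i$ be its mean. For small $\epsilon>0$ we can write $\nu=(1-m\epsilon)\nu_0+\epsilon\sum_{i=1}^m\nu_i$ with $\nu_0$ a probability measure.

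Draw an index $J$ with these weights, then $Y_0\sim\nu_J$, and put $X=\nabla g(Y_0)$. If $J\geq1$, let $Y$ be a fresh sample of $\nu_{J+1}$ with probability $p$. In all other cases let $Y=Y_0$. Then $(X,Y)$ is a coupling. We apply \eqref{jensen} with $\mathcal G$ generated by $(J,Y_0)$, use \eqref{E}, and cancel the finite contribution of $\nu_0$:
\[
\sum_{i=1}^m\int\Theta(\nabla f)\,d\nu_i\leq\sum_{i=1}^m\int\Theta\big(\nabla f(y)-p\,(z_{i+1}-y)\big)\,\nu_i(dy).
\]
Letting $\delta\to0$ and then differentiating at $p=0^+$, we get
\[
\sum_{i=1}^m\langle\nabla\Theta(\nabla f(y_i)),\,y_{i+1}-y_i\rangle\leq0.
\]
By Rockafellar's theorem \cite[Theorem 24.8]{R70}, a mapping satisfying all these inequalities is contained in the subdifferential of a proper convex function $\phi$. This function is finite on a dense subset of $\Omega$, hence on $\Omega$.
\end{proof}

\subsection{Proof of Theorem \ref{dimn}}
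\begin{proof}[Proof of (i)]
Take $\phi$ from lemma \ref{cycle}. For each $y\in\Omega$, choose a limit $\xi(y)$ of $\nabla f$ along points of differentiability tending to $y$. Then $y+\xi(y)\in\partial g(y)$ and $\nabla\Theta(\xi(y))\in\partial\phi(y)$. So at almost every $y$, the mappings $\xi$ and $\nabla\Theta\circ\xi$ are differentiable, with differentials $H=\Hess f(y)$ and $\Hess\phi(y)$.

Fix such a point with $\xi(y)=re$, $r>0$, $\|e\|=1$. The matrix $\Hess\phi(y)=\Hess\Theta(re)\,H$ is symmetric, so its two symmetric factors commute. The two coefficients in \eqref{hess} are different, hence $H$ commutes with $P$, and $He=\lambda e$ for some $\lambda$.

It remains to prove convexity. On $e^\perp$ we have $H=\frac{r}{\theta'(r)}\Hess\phi(y)\geq0$. For small $s>0$, the monotonicity of $\partial\phi$ gives
\[
\theta'(\|\xi(y+se)\|)\geq\langle\nabla\Theta(\xi(y+se)),e\rangle\geq\langle\nabla\Theta(re),e\rangle=\theta'(r).
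\]
As $\theta'$ is strictly increasing, $r\leq\|\xi(y+se)\|=r+\lambda s+o(s)$. Thus $\lambda\geq0$ and $H\geq0$. On the set $\{\xi=0\}$ we have $H=0$ almost everywhere. Therefore $\Hess g\geq I$ almost everywhere. The singular part of the Hessian of $g$ is non-negative, so $f$ is convex.
\end{proof}

\begin{proof}[Proof of (ii)]
Assume first that $\theta$ is smooth, zero near $0$ and affine near $+\infty$. The field $V=\nabla\Theta\circ\nabla f$ is then bounded and belongs to $W^{1,1}_{\rm loc}$, with Jacobian $\Hess\Theta(\nabla f)\Hess f$. By \eqref{hess} and Property $\mathcal F$, this is a product of commuting non-negative symmetric matrices, so it is symmetric and non-negative. By Poincar\'e's lemma on the convex set $\Omega$, we have $V=\nabla\phi$ almost everywhere, with $\phi$ convex and Lipschitz on $\overline\Omega$.

We conclude with the Hopf-Lax formula, as in \cite{Shu}. Let
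\[
Q\phi(x)=\inf_{z\in\overline\Omega}\{\phi(z)+\Theta(x-z)\}.
\]
For almost every $y$ and $x=\nabla g(y)$, the convex function in braces has zero gradient at $z=y$. Hence $Q\phi(\nabla g(y))=\phi(y)+\Theta(\nabla f(y))$. Since $\Theta$ is Lipschitz, $Q\phi$ is finite and Lipschitz. For any coupling, $Z=\E(Y|X)$ takes values in $\overline\Omega$, and
\[
\E\,\Theta(X-Z)\geq\E\,Q\phi(X)-\E\,\phi(Z)\geq\int Q\phi\,d\mu-\int\phi\,d\nu=\int\Theta(\nabla f)\,d\nu.
\]
This is \eqref{E}.

For a general $\theta$, let $\theta_j'$ on $\RR^+$ be the convolution of $r\mapsto\theta'_+(\min(r,j))\mathbf 1_{r\geq0}$ with a smooth probability density supported in $[1/j,2/j]$. This defines cost functions $\theta_j\leq\theta$ of the above type which converge pointwise to $\theta$. Then
\[
\tbar_\theta(\nu|\mu)\geq\tbar_{\theta_j}(\nu|\mu)=\int\theta_j(\|\nabla f\|)\,d\nu,
\]
and Fatou's lemma gives \eqref{E}.
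\end{proof}

\section{Two examples}
We now justify the two changes described in remark \ref{compare}. In both examples $\nu$ is uniform on $\Omega\subset\RR^2$, $g=f+\frac12\|.\|^2$ and $\mu=\nabla g\#\nu$. The function $g$ is Lipschitz and strongly convex, so $\mu$ is compactly supported and absolutely continuous.

\subsection{Strict convexity is needed in (i)}
Let $\theta'(r)=2r-r^2$ on $[0,1]$ and $\theta'(r)=1$ for $r\geq1$. This cost function is of class $C^2$, and $r\theta''(r)-\theta'(r)=-\min(r^2,1)\neq0$ for $r>0$. Take $\Omega=(0,1)^2$ and $f(y)=2y_1-y_1^2/4$. The values of $\nabla f$ lie in $[3/2,2]\times\{0\}$, where $\Theta$ is affine. By Jensen's inequality,
\[
\tbar_\theta(\nu|\mu)\geq\Theta\Big(\int\nabla f\,d\nu\Big)=\int\Theta(\nabla f)\,d\nu.
\]
So \eqref{E} holds and $g$ is smooth, but $f$ is not convex.

\subsection{Assumption (SA) is not enough in (ii)}
Consider the signed distance to the parabola $2y_1=y_2^2$, which is the convex function
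\[
\rho(y)=\max_{t\in\RR}\frac{ty_2-y_1-t^2/2}{\sqrt{1+t^2}}.
\]
The critical values of $t$ solve $y_2+(y_1-1)t-t^3/2=0$. Outside $[1,\infty)\times\{0\}$ the maximizer is unique and is a simple root, so $\rho$ is smooth there. At $(y_1,0)$ with $y_1>1$, the maximizers are the two simple roots $\pm\sqrt{2y_1-2}$, and $\rho=-\sqrt{2y_1-1}$. Near these points $\rho=\max(\rho_+,\rho_-)$, where $\rho_\pm$ are smooth with linearly independent gradients. Each smooth branch has a unit gradient, which spans the kernel of its non-negative Hessian. Its exponential therefore has a positive definite Hessian. Together with the formula on the half-line, this shows that $e^\rho$ is strictly convex.

Fix a smooth $\beta\not\equiv0$ with compact support in $(-3,-2)$, and put $h=\exp+\epsilon\beta$. On $\Omega=(0,5)\times(-\delta,\delta)$ define
\[
f=e^\rho\quad\text{if }y_1\leq2,\qquad f=\max\big(h(\rho_+),e^{\rho_-}\big)\quad\text{if }y_1\geq2.
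\]
Choose $\delta>0$ and then $\epsilon>0$ small. The two formulas agree near $y_1=2$, and $f$ is strictly convex. By the implicit function theorem, $\{h(\rho_+)=e^{\rho_-}\}$ is a smooth graph $\Gamma$ over $2\leq y_1\leq5$, which coincides with the axis near both ends. Thus $f$ has a corner along the slit $((1,2]\times\{0\})\cup\Gamma$ and is smooth off its closure. The complement of the closed slit in $\Omega$ is simply connected, so (SA) holds. On this complement $f$ is locally a function of a function with unit gradient, so $f$ has Property $\mathcal F$.

Along $\Gamma$, the one-sided gradients $\xi_+,\xi_-$ of $f$ are linearly independent, with norms $h'(\rho_+)$ and $e^{\rho_-}=h(\rho_+)$. These norms differ at some point of $\Gamma$, because $\rho_+$ takes every value in $(-3,-2)$ on $\Gamma$ and $\beta'\not\equiv\beta$. At such a point $\xi_+-\xi_-$ is normal to $\Gamma$, and hence $\|\xi_+\|^2\xi_+-\|\xi_-\|^2\xi_-$ is not. The tangential component of the field $\|\nabla f\|^2\nabla f$ therefore jumps across $\Gamma$, so this field is not the gradient of a convex function on $\Omega$. By lemma \ref{cycle}, \eqref{E} fails for $\theta(r)=r^4/4$.

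\end{document}
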